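\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bx}{\overline{x}}

\begin{document}

\title{Sharp penalty thresholds for the stabilized sequential quadratic
semidefinite programming method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The stabilized sequential quadratic semidefinite programming (SQSDP)
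method, as revised by Okabe, Yamakawa and Fukuda, needs no constraint
qualification, but its convergence theorem assumes bounded iterates. We ask
whether the iterates are bounded on linear semidefinite programs that have a
solution, and how fast the penalty parameter $\sigma_k$ must decrease to make
them so. The first answer is negative: on a problem with one $3\times3$
constraint, every run is unbounded. For the second question we consider all
solvable problems of singularity degree at most $s$, with or without a duality
gap. If every trial multiplier is accepted, the iterates converge on all these
problems if and only if $\sum_k(\sigma_k/k)^{1/(2^{s+1}-1)}<\infty$, and the
averaged iterates approach the optimal value if and only if
$k^{2^s-2}\sigma_k\to0$. With the multiplier tests of the original method, the
schedule $\sigma_k=k^{-a}$ guarantees convergence if and only if $a>2^{s+1}-1$.
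\end{abstract}

\section{Introduction}

We study the semidefinite optimization problem
\begin{equation}
\label{eq:P}\tag{P}
\begin{array}{ll}
\underset{x\in\R^n}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & g(x)=0,\quad X(x)\in\Sym^d_+,
\end{array}
\end{equation}
where $\Sym^d_+$ denotes the positive semidefinite cone in the space $\Sym^d$
of symmetric $d\times d$ matrices. In this paper $g\colon\R^n\to\R^m$ and
$X\colon\R^n\to\Sym^d$ are affine, and $f$ is smooth and convex. We suppose that
a solution exists. The solution set may be unbounded, and the dual problem may
have a smaller optimal value or be infeasible.

Yamakawa and Okuno~\cite{YO} designed the \emph{stabilized sequential quadratic
semidefinite programming} (SQSDP) method for degenerate problems, including
nonlinear ones. It combines the subproblem of Wright~\cite{Wr} with the
multiplier tests of Gill and Robinson~\cite{GR}, and it is analyzed through the
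sequential optimality conditions of~\cite{AHV}. Okabe, Yamakawa and
Fukuda~\cite{OYF} revised the method so that it reaches the stronger
\emph{complementarity approximate Karush--Kuhn--Tucker} (CAKKT) condition.
Neither analysis uses a constraint qualification. Both assume that the iterates
stay in a compact set.

This assumption concerns the output of the method, and it may exclude the very
problems for which the method is intended. We therefore ask the following.
\emph{Are the iterates bounded whenever~\eqref{eq:P} has a solution? If not,
how fast must the penalty parameter $\sigma_k$ decrease to make them so?}
Let $s\ge1$ be a bound on the singularity degree of the constraints. Our answers
are as follows.
\begin{itemize}
\item[(i)] There is a linear problem with a $3\times3$ constraint and attained
optimal value $0$ on which the method of~\cite{OYF} gives
$\liminf_k f(x_k)=-\infty$. This holds for all starting points, all parameters,
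and all bounded, uniformly positive definite Hessian approximations. Changing
the two constants in the penalty rule only changes the size of the
counterexample (Theorem~\ref{thm:fail}).
\item[(ii)] Suppose that every trial multiplier is accepted and that
$\{\sigma_k\}$ is any nonincreasing sequence. Then the worst-case order of
growth of $\norm{x_k}$ is exactly
\[
\Gamma_k=\Bigg(1+\sum_{j<k}\Big(\frac{\sigma_j}{j+1}\Big)^{1/(2^{s+1}-1)}
\Bigg)^{1-2^{-s-1}}.
\]
The objective error at the averaged iterate is $O(\Gamma_k^2/k)$, and this
order is attained whenever $\Gamma_k\to\infty$. One problem is extremal for all
schedules and starting points (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Necessary and sufficient conditions for convergence follow
(Corollary~\ref{cor:iff}).
\item[(iii)] If the multiplier tests of~\cite{OYF} are kept, the deciding series
is $\sum_k\sigma_k^{1/(2^{s+1}-1)}$, up to a logarithmic factor in its terms
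(Theorem~\ref{thm:vomf}). For power schedules, the tests thus cost exactly one
power of~$k$.
\end{itemize}
In (ii) and (iii), the Hessian approximation is the identity.

For linear $f$, the iteration in (ii) is the proximal method of multipliers of
Rockafellar~\cite{Ro76}, whose primal-dual sequence converges when a KKT point
exists. Augmented Lagrangian methods for convex problems without multipliers or
without feasible points are studied in~\cite{ACT,DHM}. Attouch, Czarnecki and
Peypouquet~\cite{ACP} prove convergence of proximal penalty methods under a
summability condition on the conjugate of the penalty function. For the
quadratic penalty, that conjugate is infinite in the relevant direction on our
examples.

Two works are closest to our question. Ryu, Liu and Yin~\cite{RLY} show that the
averaged objective values of Douglas--Rachford splitting converge without a KKT
point, provided that there is no duality gap. Tsuchiya, Louren\c{c}o, Muramatsu
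and Okuno~\cite{TLMO} allow a gap, and show that modified objective values of
certain interior point methods converge to a number between the two optimal
values. We determine when the primal value and a primal solution are recovered
in spite of a gap. To our knowledge, the conditions in (ii) and (iii) are new.
Facial reduction~\cite{BW} and the error bound of Sturm~\cite{St} are our main
tools, and our examples follow the pattern of Sturm's worst-case systems.

Section~\ref{sec:pre} collects the error bounds and introduces the examples.
Section~\ref{sec:method} states the algorithms and their one-step estimates.
Result (i) is proved in Section~\ref{sec:fail}, and results (ii) and (iii) in
Section~\ref{sec:conv}. Section~\ref{sec:end} lists what remains open. Two
technical proofs are given in Appendix~A.

\section{Preliminaries}
\label{sec:pre}

Matrices carry the trace inner product, and every norm is Euclidean or
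Frobenius. We write $[\,\cdot\,]_+$ for the positive part of a number or of a
symmetric matrix, $\Pi_Q$ for the projection onto a closed convex set $Q$, and
$E_{ij}$ for the matrix units. The letters $c$ and $C$ denote positive constants
that may change from line to line. They may depend on the problem and on the
run, but never on the iteration index.

To treat both constraints together, let
\[
G(x):=(g(x),X(x))=G(0)+Ax,\qquad K:=\{0\}\times\Sym^d_+,\qquad
v(x):=\dist(G(x),K).
\]
Multipliers are pairs $w=(y,Z)$ in the dual cone $K^*=\R^m\times\Sym^d_+$. The
following assumption is in force throughout.

\begin{assumption}
\label{ass}
The maps $g$ and $X$ are affine. The function $f$ is convex and differentiable,
and $\nabla f$ is Lipschitz continuous with constant $1/2$.
Problem~\eqref{eq:P} has a solution, and its optimal value is denoted by $f^*$.
\end{assumption}

Any other Lipschitz constant can be reduced to $1/2$ by scaling $f$.

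\subsection{Optimality conditions and error bounds}

The Lagrangian is $L(x,w):=f(x)-\inner{w}{G(x)}$, so that
$\nabla_xL(x,w)=\nabla f(x)-A^*w$. The residuals of~\cite{OYF} are
\[
r_V(x):=\norm{g(x)}+[\lambda_{\max}(-X(x))]_+,\qquad
r_O(x,w):=\norm{\nabla_xL(x,w)}+\norm{X(x)Z},
\]
and $r:=r_V+r_O$. We have $r_V\le\sqrt2\,v$ and $v\le\sqrt d\,r_V$. If
$x_k\to x^*$, $w_k\in K^*$ and $r(x_k,w_k)\to0$, then these sequences verify the
CAKKT condition at $x^*$.

\begin{definition}
The constraints have singularity degree at most $s$ if there are cones
$K=K_0\supset K_1\supset\dots\supset K_s$ and elements $U_i\in K_{i-1}^*$ such
that $\inner{U_i}{G(x)}=0$ for all $x$, $K_i=K_{i-1}\cap U_i^\perp$, and
$G(x^\circ)$ lies in the relative interior of $K_s$ for some $x^\circ$.
\end{definition}

Every feasible system has finite singularity degree~\cite{BW,St}. From now on we
fix an integer $s\ge1$ that bounds it, and we put
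\[
q:=2^s,\qquad \theta:=\frac1{2q-1},\qquad
\eta(x):=(1+\norm{x})^{1-1/q}\,v(x)^{1/q}.
\]
The next lemma is a form of Sturm's error bound~\cite{St}; see also~\cite{Lo}.
Since we need its precise dependence on $\norm{x}$, we include a proof.

\begin{lemma}
\label{lem:eb}
There are a constant $C$ and an affine function $h$ such that the following hold
for every $x\in\R^n$.
\begin{itemize}
\item[(i)] $\dist(G(x),K_s)\le C\eta(x)$.
\item[(ii)] $f^*-f(x)\le h(x)\le C\eta(x)$.
\item[(iii)] There is a feasible point $u$ such that, for all $p\in\R^n$,
\[
\inner{\nabla f(x)+p}{u-x}\le C(1+\norm{p})(1+\norm{x})\,\eta(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

\subsection{A family of problems with no KKT point}

In the variables $x=(t,z)\in\R\times\R^s$, consider
\begin{equation}
\label{eq:chain}\tag{C$_s$}
\mbox{minimize}\ -z_1\quad\mbox{subject to}\quad
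X(x):=\begin{pmatrix}
t&z_1&\cdots&z_{s-1}&z_s\\
z_1&z_2&&&\\
\vdots&&\ddots&&\\
z_{s-1}&&&z_s&\\
z_s&&&&0
\end{pmatrix}\succeq O.
\end{equation}
Rows and columns are numbered $0,\dots,s$. Thus $X_{00}=t$, $X_{0i}=z_i$ and
$X_{ii}=z_{i+1}$ for $1\le i\le s$, with $z_{s+1}:=0$. If $s=1$ and $t$ is frozen
at $1$, this is the test problem of~\cite[Section~5.1]{OYF}, up to scaling and
reordering.

The feasible set is $\{t\ge0,\ z=0\}$, so every feasible point is a solution and
$f^*=0$. The singularity degree is at most $s$: use $E_{ss}$, followed by
$E_{ii}-\frac12(E_{0,i+1}+E_{i+1,0})$ for $i=s-1,\dots,1$. The last cone is
$K_s=\R_+E_{00}$, and Lemma~\ref{lem:eb}~(i) gives
\begin{equation}
\label{eq:zbound}
\norm{z}\le C\eta(x).
\end{equation}
For a multiplier $W$, the vector $e(W):=-\nabla_xL(x,W)$ does not depend on $x$.
With $\mu_0:=1$ and $\mu_i:=W_{ii}$ for $i\ge1$, its entries are
\begin{equation}
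\label{eq:e}
e_0(W)=W_{00},\qquad e_i(W)=\mu_{i-1}+2W_{0i}\quad(1\le i\le s).
\end{equation}

\begin{lemma}
\label{lem:chain}
For problem~\eqref{eq:chain}, the following hold.
\begin{itemize}
\item[(i)] If $W\succeq O$ and $\norm{e(W)}\le1/16$, then $W_{00}>0$,
\[
\mu_i\ge\frac{\mu_{i-1}^2}{16W_{00}}\ge1\quad(1\le i\le s),
\qquad\mbox{and}\qquad W_{00}\ge\frac1{16}\norm{W}^{-1/(q-1)}.
\]
\item[(ii)] Every $W\succeq O$ satisfies
$\norm{e(W)}\ge\frac1{16}\max\{1,\norm{W}\}^{-1/(q-1)}$.
\item[(iii)] Let $x_j=(t_j,z^j)$ satisfy $x_{j+1}-x_j=e(W_j)$ with
$W_j\succeq O$. Then $\{t_j\}$ is nondecreasing. If
$\norm{x_{2N}-x_N}\le N/16$, then
\[
t_{2N}-t_N\ge\frac N{16}\Big(\max_{N\le j<2N}\norm{W_j}\Big)^{-1/(q-1)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\mu_{i-1}\ge1$, then~\eqref{eq:e} gives $|W_{0i}|\ge\mu_{i-1}/4$. Since
$W_{0i}^2\le W_{00}\mu_i$ and $W_{00}\le1/16$, the first claims follow by
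induction. They imply $\norm{W}\ge\mu_s\ge(16W_{00})^{-(q-1)}$.

(ii) This follows from (i), because $\norm{e(W)}\ge W_{00}$.

(iii) We have $t_{j+1}-t_j=(W_j)_{00}\ge0$. The mean $W$ of
$W_N,\dots,W_{2N-1}$ satisfies $e(W)=(x_{2N}-x_N)/N$, and we apply (i) to it.
\end{proof}

By (ii), the dual of~\eqref{eq:chain} is infeasible. To obtain a finite gap, let
(C$_s'$) be the same problem with $X(x)$ replaced by the block diagonal matrix
$\mathrm{diag}(X(x),1-z_1)$. The feasible set is unchanged. Dual feasibility now
forces $W_{00}=W_{01}=0$, and the multiplier of the new block equals $1$. Hence
(C$_s'$) has primal value $0$ and dual value $-1$, both attained.

\section{The stabilized SQSDP method}
\label{sec:method}

\subsection{The subproblem and the merit function}

Given $x_k$, $w_k$, $\sigma_k>0$ and $H_k\succ O$, the subproblem of~\cite{OYF}
reads, in our notation,
\begin{equation}
\label{eq:sub}
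\begin{array}{ll}
\underset{\xi,\,w}{\mbox{minimize}} &
\inner{\nabla f(x_k)}{\xi}+\frac12\inner{H_k\xi}{\xi}
+\frac{\sigma_k}2\norm{w}^2\\[2pt]
\mbox{subject to} & G(x_k+\xi)+\sigma_k(w-w_k)\in K.
\end{array}
\end{equation}
The multiplier estimate and the merit function are
\[
\pi_k(x):=\Pi_{K^*}\big(w_k-G(x)/\sigma_k\big),\qquad
F_k(x):=f(x)+\frac{\sigma_k}2\norm{\pi_k(x)}^2 .
\]
The function $F_k-f$ is convex, and $\nabla F_k(x)=\nabla_xL(x,\pi_k(x))$ is
Lipschitz continuous. Moreau's decomposition gives
\begin{equation}
\label{eq:moreau}
K\ni G(x)+\sigma_k(\pi_k(x)-w_k)\ \perp\ \pi_k(x)\in K^*.
\end{equation}
Minimizing first over $w$ shows that the unique solution $(\xi_k,\bw_{k+1})$
of~\eqref{eq:sub} is characterized by
\begin{equation}
\label{eq:opt}
\bw_{k+1}=\pi_k(x_k+\xi_k),\qquad \nabla f(x_k)+H_k\xi_k=A^*\bw_{k+1}.
\end{equation}

\subsection{The algorithms}

With $b_1=1$ and $b_2=3/2$, the following is Algorithm~3.3 of~\cite{OYF}. As in
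the convergence analysis there, we omit the stopping test. The case
$\nabla F_k(x_k)=0$, treated separately in~\cite{OYF}, corresponds to $\xi_k=0$.

\begin{algorithm}
\label{alg:vomf}
Choose $\tau,\omega,\beta,\kappa\in(0,1)$, positive numbers
$b_1,b_2,\phi_0,\psi_0,\gamma_0,\sigma_0$, a point
$(x_0,w_0)\in\R^n\times K^*$, and a box
$\mathcal B=[-y_{\max},y_{\max}]^m\times\{O\preceq Z\preceq z_{\max}I\}$.
Repeat the following for $k=0,1,\dots$.
\begin{description}
\item[Step 1.] Choose $H_k\succ O$ and solve~\eqref{eq:sub}.
\item[Step 2.] Put $x_{k+1}:=x_k+\alpha\xi_k$ for the largest
$\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\[
F_k(x_k+\alpha\xi_k)\le F_k(x_k)+\tau\alpha
\max\{\inner{\nabla F_k(x_k)}{\xi_k},-\omega\norm{\xi_k}^2\}.
\]
\item[Step 3.] Evaluate $r_V$ and $r_O$ at $(x_{k+1},\bw_{k+1})$, and carry out
the first case that applies. Thresholds that are not halved keep their values.
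\begin{itemize}
\item[(V)] If $r_V+\kappa r_O\le\phi_k/2$, put $w_{k+1}:=\bw_{k+1}$ and halve
$\phi_k$.
\item[(O)] If $\kappa r_V+r_O\le\psi_k/2$, put $w_{k+1}:=\bw_{k+1}$ and halve
$\psi_k$.
\item[(M)] If $\norm{\nabla F_k(x_{k+1})}\le\gamma_k$, put
$w_{k+1}:=\Pi_{\mathcal B}(\pi_k(x_{k+1}))$ and halve $\gamma_k$.
\item[(F)] Put $w_{k+1}:=w_k$.
\end{itemize}
\item[Step 4.] If $\norm{\nabla F_k(x_{k+1})}\le\gamma_k$, put
$\sigma_{k+1}:=\min\{2^{-b_1}\sigma_k,\ r(x_{k+1},w_{k+1})^{b_2}\}$. If not, put
$\sigma_{k+1}:=\sigma_k$.
\end{description}
\end{algorithm}

We also study the underlying iteration without any test.

\begin{algorithm}
\label{alg:plain}
Choose $(x_0,w_0)\in\R^n\times K^*$ and a nonincreasing positive sequence
$\{\sigma_k\}$. For $k=0,1,\dots$, solve~\eqref{eq:sub} with $H_k=I$, and put
$x_{k+1}:=x_k+\xi_k$ and $w_{k+1}:=\bw_{k+1}$.
\end{algorithm}

\subsection{Estimates for one iteration}

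We use the abbreviations
\[
\Delta_k:=\tfrac12\norm{\xi_k}^2+\sigma_k\norm{\bw_{k+1}-w_k}^2,\qquad
R_k:=1+\max_{j\le k}\norm{x_j}.
\]

\begin{lemma}
\label{lem:step}
Let $H_k=I$. If $\tau\le3/4$, then Step~2 of Algorithm~\ref{alg:vomf} accepts
$\alpha=1$. If $x_{k+1}=x_k+\xi_k$ and $u$ is feasible, then
\begin{gather}
v(x_{k+1})\le\sigma_k\norm{\bw_{k+1}-w_k},\label{eq:viol}\\
\sigma_k\inner{\bw_{k+1}}{\bw_{k+1}-w_k}\le\inner{A^*\bw_{k+1}}{u-x_{k+1}},
\label{eq:dual}
\end{gather}
and
\begin{multline}
\label{eq:energy}
\norm{x_{k+1}-u}^2+\sigma_k\norm{\bw_{k+1}}^2+\Delta_k\\
\le\norm{x_k-u}^2+\sigma_k\norm{w_k}^2+2\big(f(u)-f(x_{k+1})\big).
\end{multline}
\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, the convex function $F_k-f$ has gradient
$-\nabla f(x_k)-\xi_k$ at $x_k+\xi_k$. Also
$f(x_k+\xi_k)\le f(x_k)+\inner{\nabla f(x_k)}{\xi_k}+\frac14\norm{\xi_k}^2$.
Hence $F_k(x_k+\xi_k)\le F_k(x_k)-\frac34\norm{\xi_k}^2$, which proves the first
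claim. Inequalities~\eqref{eq:viol} and~\eqref{eq:dual} follow
from~\eqref{eq:moreau} and $\inner{\bw_{k+1}}{G(u)}\ge0$. Finally, convexity of
$f$, \eqref{eq:opt} and~\eqref{eq:dual} give
\begin{align}
f(x_{k+1})-f(u)&\le\inner{\nabla f(x_k)}{x_{k+1}-u}+\tfrac14\norm{\xi_k}^2
\nonumber\\
&\le-\sigma_k\inner{\bw_{k+1}}{\bw_{k+1}-w_k}-\inner{\xi_k}{x_{k+1}-u}
+\tfrac14\norm{\xi_k}^2.\label{eq:fupper}
\end{align}
Expanding the two inner products into squares yields~\eqref{eq:energy}.
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $H_k=I$ and $x_{k+1}=x_k+\xi_k$ for all $k$. Suppose that $\{x_k\}$,
$\{\sigma_k\}$ and $\{\sigma_k\norm{\bw_{k+1}}^2\}$ are bounded and that
$\Delta_k\to0$. Then $r(x_k,\bw_k)\to0$, and every accumulation point of
$\{x_k\}$ solves~\eqref{eq:P}.
\end{lemma}

\begin{proof}
The hypotheses imply $\xi_k\to0$ and
$\sigma_k\norm{\bw_{k+1}-w_k}(1+\norm{\bw_{k+1}})\to0$. Orthogonal positive
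semidefinite matrices have product zero, so~\eqref{eq:moreau} gives
\[
X(x_{k+1})\overline Z_{k+1}
=-\sigma_k(\overline Z_{k+1}-Z_k)\overline Z_{k+1}\to O.
\]
Moreover, $v(x_{k+1})\to0$ by~\eqref{eq:viol}, and
$\norm{\nabla_xL(x_{k+1},\bw_{k+1})}\le\frac32\norm{\xi_k}$ by~\eqref{eq:opt}.
This proves the first claim. The second follows because~\eqref{eq:fupper} gives
$\limsup_kf(x_k)\le f^*$.
\end{proof}

\section{Divergence under the original penalty rule}
\label{sec:fail}

Algorithm~\ref{alg:vomf} reduces $\sigma_k$ only in iterations that halve one of
its three thresholds. On~\eqref{eq:chain}, a small threshold can be met only by
a large multiplier. We first show that a multiplier can grow only at a point
where the objective is correspondingly low.

\begin{lemma}
\label{lem:grow}
For every $\chi>1$ there are $\varepsilon_1,c>0$ with the following property for
problem~\eqref{eq:chain}. If $\sigma>0$, $Z\in\Sym^{s+1}$ and
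$W=[Z-X(x)/\sigma]_+$ satisfy $\norm{e(W)}\le\varepsilon_1$ and
$\norm{W}\ge\chi\norm{Z}$, then $f(x)\le-c\,\sigma\norm{W}^2$.
\end{lemma}

\begin{proof}
Below, $o(1)$ denotes terms that tend to zero with $\varepsilon:=\norm{e(W)}$,
uniformly in the other data. By Lemma~\ref{lem:chain}~(i), we have
$W_{00}\le\varepsilon$ and $\mu_i\ge\mu_{i-1}/(16\varepsilon)$. Since
$W\succeq O$, it follows that $W/\norm{W}=E_{ss}+o(1)$.

Define $\lambda_s:=1$ and $\lambda_{i-1}:=-\lambda_iW_{0i}/\mu_{i-1}$ for
$i=s,\dots,1$. By~\eqref{eq:e}, $\lambda_i=2^{i-s}+o(1)$. For $i\ge1$ we have
$(X(x)W)_{ii}=z_iW_{0i}+z_{i+1}\mu_i$, so the following sum telescopes:
\[
\sum_{i=1}^s\lambda_i(X(x)W)_{ii}
=\sum_{i=1}^s(\lambda_i\mu_iz_{i+1}-\lambda_{i-1}\mu_{i-1}z_i)=-\lambda_0z_1.
\]
On the other hand, $X(x)W=-\sigma(W-Z)W$ by Moreau's decomposition, and
$\norm{W-Z}\le2\norm{W}$. Therefore
\[
\lambda_0z_1=\sigma\norm{W}^2\Big(1-\frac{Z_{ss}}{\norm{W}}+o(1)\Big)
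\ge\sigma\norm{W}^2\Big(1-\frac1\chi+o(1)\Big).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:fail}
Let $3b_1+b_2<2^{s+1}-2$. Run Algorithm~\ref{alg:vomf} with any parameters, any
starting point, and any matrices satisfying $\nu_1I\preceq H_k\preceq\nu_2I$ for
fixed $\nu_1,\nu_2>0$.
\begin{itemize}
\item[(a)] On problem~\eqref{eq:chain}, we have $\liminf_kf(x_k)=-\infty$. In
particular, $\{x_k\}$ is unbounded.
\item[(b)] On problem {\rm(C$_s'$)}, if $Z_0$ has the block structure of the
constraint, we have $\liminf_kf(x_k)\le-1<f^*$.
\end{itemize}
For the values $b_1=1$ and $b_2=3/2$ of~{\rm\cite{OYF}}, one may take $s=2$.
\end{theorem}

\begin{proof}
Neither problem has a KKT point, so Step~4 keeps $\sigma_k$ positive. Let
$\mathcal J$ be the set of iterations of type V, O or M.

\medskip\noindent\textbf{Case (a)} Suppose that $\{f(x_k)\}$ is bounded below. We
show that $\mathcal J$ is both infinite and finite.

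If $\mathcal J$ is finite, then for large $k$ the function $F_k=F$ and the
number $\gamma_k=\gamma$ are fixed, and $\norm{\nabla F(x_k)}>\gamma$. Let
$L_F>0$ be a Lipschitz constant of $\nabla F$. Since $f$ is linear,
\eqref{eq:opt} gives $\nabla F(x_k+\xi_k)=-H_k\xi_k$. Hence
$\norm{\xi_k}\ge\gamma/(\nu_2+L_F)$, and convexity gives
$\inner{\nabla F(x_k)}{\xi_k}\le-\nu_1\norm{\xi_k}^2$. The test in Step~2 then
holds for all $\alpha\le2(1-\tau)\nu_1/L_F$. Thus $F(x_k)$ decreases by a fixed
amount in each iteration, which contradicts $F\ge f$. So $\mathcal J$ is
infinite.

For $k\in\mathcal J$, put $x_k^+:=x_k+\xi_k$ in cases V and O, and
$x_k^+:=x_{k+1}$ in case~M. Let $W_k:=\pi_k(x_k^+)$. Then
$\norm{Z_{k+1}}\le\norm{W_k}$, and Step~3 shows that
\begin{equation}
\label{eq:thr}
\mbox{the threshold halved in iteration $k$ has new value at least }
\tfrac\kappa2\norm{e(W_k)}.
\end{equation}
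Hence $e(W_k)\to0$ along $\mathcal J$. In cases V and O we have
$H_k\xi_k=e(W_k)$, so $x_k^+-x_{k+1}\to0$ along $\mathcal J$. In particular,
$\{f(x_k^+)\}_{k\in\mathcal J}$ is bounded below.

Choose $\chi>1$ so close to $1$ that
\[
\vartheta:=\frac{6\log_2\chi+3b_1+b_2}{2q-2}<1.
\]
By Lemma~\ref{lem:grow}, there is $k_0$ such that
\begin{equation}
\label{eq:Wgrow}
\norm{W_k}\le\max\{\chi\norm{Z_k},\,C\sigma_k^{-1/2}\}
\qquad(k\in\mathcal J,\ k\ge k_0).
\end{equation}
For $k\ge k_0$, let $J_k$ be the number of indices $j\in\mathcal J$ with
$k_0\le j<k$. Let $B_k$ be the maximum of $1$, $\norm{Z_{k_0}}$ and the norms
$\norm{W_j}$ for these indices. Then $\norm{Z_k}\le B_k$. Since $\{\sigma_k\}$
is nonincreasing, \eqref{eq:Wgrow} gives by induction
\begin{equation}
\label{eq:Bup}
B_k\le C\chi^{J_k}\sigma_k^{-1/2}.
\end{equation}

By~\eqref{eq:thr} and Lemma~\ref{lem:chain}~(ii), each of
$\phi_k,\psi_k,\gamma_k$ is at least $cB_k^{-1/(q-1)}$. Their product equals
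$2^{-J_k}\phi_{k_0}\psi_{k_0}\gamma_{k_0}$. Therefore
\begin{equation}
\label{eq:count}
2^{J_k}\le CB_k^{3/(q-1)}.
\end{equation}
The penalty parameter changes only in iterations $j\in\mathcal J$. For
$k_0\le j<k$, it is then either multiplied by $2^{-b_1}$ or set to
$r(x_{j+1},Z_{j+1})^{b_2}\ge cB_k^{-b_2/(q-1)}$, where we used
Lemma~\ref{lem:chain}~(ii) again. Thus
\[
\sigma_k\ge c\,2^{-b_1J_k}B_k^{-b_2/(q-1)}\ge cB_k^{-(3b_1+b_2)/(q-1)}.
\]
Inserting this and~\eqref{eq:count} into~\eqref{eq:Bup} gives
$B_k\le CB_k^\vartheta$. Hence $\{B_k\}$ is bounded, and~\eqref{eq:count} shows
that $\mathcal J$ is finite. This is the desired contradiction.

\medskip\noindent\textbf{Case (b)} Suppose that $\liminf_kf(x_k)>-1$. As above,
with $-\nabla_xL$ in place of $e$, the set $\mathcal J$ is infinite and
$x_k^+-x_{k+1}\to0$ along it. So there is $\delta>0$ such that the last block of
the constraint, $1+f(x_k^+)$, is at least $\delta$ for large $k\in\mathcal J$.
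All multipliers keep the block structure. Hence each such iteration lowers the
last diagonal entry of the multiplier by at least $\delta/\sigma_0$ or makes it
zero. This entry therefore vanishes in $Z_k$ and $W_k$ for all large $k$. From
then on, the rest of Case~(a) applies to the first block.
\end{proof}

The other hypotheses of the convergence theorem of~\cite{OYF} hold in these
examples. In particular, the generalized \L{}ojasiewicz inequality for $v^2/2$
follows from convexity. Note also that the only property of $r_O$ used above is
$r_O\ge\norm{\nabla_xL}$, apart from $r>0$. The theorem thus remains true with
the term $|\inner{X(x)}{Z}|$ of~\cite{YO} in place of $\norm{X(x)Z}$.

\section{Global convergence}
\label{sec:conv}

We now determine which penalty parameters prevent this behavior.

\subsection{Accepting every multiplier}

In this subsection the sequences are generated by Algorithm~\ref{alg:plain}. Put
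\[
\Lambda_k:=1+\sum_{j=0}^{k-1}\Big(\frac{\sigma_j}{j+1}\Big)^{\theta},\qquad
\Gamma_k:=\Lambda_k^{1-1/(2q)},\qquad \bx_k:=\frac1k\sum_{j=1}^kx_j.
\]
Since $\sigma_j\le\sigma_0$, we always have $\Lambda_k\le Ck^{1-\theta}$, and so
\begin{equation}
\label{eq:Gamma}
\Gamma_k\le Ck^{1-1/q}\qquad(k\ge1).
\end{equation}
We also need the weighted means
\[
\hat x_N:=\frac1{S_N}\sum_{j<N}\frac{x_{j+1}}{\sigma_j},\qquad
S_N:=\sum_{j<N}\frac1{\sigma_j}.
\]
Dividing the inclusion in~\eqref{eq:moreau} by the penalty parameter and summing
gives $S_NG(\hat x_N)+w_N-w_0\in K$. Consequently,
\begin{equation}
\label{eq:mean}
S_N\,\eta(\hat x_N)\le(R_NS_N)^{1-1/q}\norm{w_N-w_0}^{1/q}.
\end{equation}
The next proof writes $\bx_k$ as a mixture of the points $\hat x_N$. The
multiplier terms that result are exactly those gained in~\eqref{eq:energy} when
$\sigma_k$ decreases.

\begin{theorem}
\label{thm:upper}
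For all $k\ge1$,
\[
\norm{x_k}\le C\Gamma_k,\qquad v(\bx_k)\le\frac{C\Gamma_k}k,\qquad
-\frac{C\Gamma_k^2}k\le f(\bx_k)-f^*\le\frac Ck.
\]
If $\{\Lambda_k\}$ is bounded, then $\{x_k\}$ converges to a solution
of~\eqref{eq:P} and $r(x_k,w_k)\to0$.
\end{theorem}

\begin{proof}
Define $D_0:=0$ and, for $k\ge1$,
\begin{gather*}
D_k:=\sum_{j=1}^{k-1}(\sigma_{j-1}-\sigma_j)\norm{w_j}^2
+\sigma_{k-1}\norm{w_k}^2,\\
M_k:=\max_{j\le k}\big(1+\norm{x_j}+\sqrt{D_j}\big).
\end{gather*}
Summing~\eqref{eq:energy} for a solution $u$ gives
\begin{equation}
\label{eq:sum}
\norm{x_k-u}^2+D_k+\sum_{j<k}\Delta_j\le C+2\sum_{j=1}^k\big(f^*-f(x_j)\big).
\end{equation}
By convexity, this already shows $f(\bx_k)-f^*\le C/k$.

Fix $k$. For $\lambda\in(0,\sigma_0]$, let $N(\lambda)$ be the number of indices
$0\le j<k$ with $\sigma_j\ge\lambda$. For $j<k$, the conditions $j<N(\lambda)$
and $\lambda\le\sigma_j$ are equivalent. With the affine function $h$ of
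Lemma~\ref{lem:eb}, we therefore have
\[
\sum_{j=1}^kh(x_j)=\int_0^{\sigma_0}S_{N(\lambda)}\,h(\hat x_{N(\lambda)})\,
d\lambda,\qquad
D_k=\int_0^{\sigma_0}\norm{w_{N(\lambda)}}^2\,d\lambda .
\]
Moreover, $S_{N(\lambda)}\le N(\lambda)/\lambda$ and
$(j+1)^{1-\theta}-j^{1-\theta}\le(j+1)^{-\theta}$. Thus
\[
\int_0^{\sigma_0}S_{N(\lambda)}^{1-\theta}\,d\lambda
\le\sum_{j<k}\big((j+1)^{1-\theta}-j^{1-\theta}\big)
\int_0^{\sigma_j}\lambda^{\theta-1}\,d\lambda\le\frac{\Lambda_k}\theta .
\]
We now use Lemma~\ref{lem:eb}~(ii), the estimate~\eqref{eq:mean}, and H\"older's
inequality with exponents $2q/(2q-1)$ and $2q$. Since
$(1-1/q)\cdot2q/(2q-1)=1-\theta$, we obtain
\begin{equation}
\label{eq:key}
\sum_{j=1}^k\big(f^*-f(x_j)\big)\le\sum_{j=1}^kh(x_j)
\le CR_k^{1-1/q}\,\Gamma_k\,(1+D_k)^{1/(2q)}\le CM_k\Gamma_k .
\end{equation}
The right-hand side is nondecreasing in $k$. So~\eqref{eq:sum} yields
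$M_k^2\le C(1+M_k\Gamma_k)$, and hence $M_k\le C\Gamma_k$. This bounds
$\norm{x_k}$. It also gives $f^*-f(\bx_k)\le h(\bx_k)\le C\Gamma_k^2/k$.
Averaging the inclusions in~\eqref{eq:moreau}, we further get
\[
k\,v(\bx_k)\le\Big\|\sum_{j<k}\sigma_j(w_{j+1}-w_j)\Big\|
=\Big\|\int_0^{\sigma_0}(w_{N(\lambda)}-w_0)\,d\lambda\Big\|\le CM_k .
\]

Now let $\{\Lambda_k\}$ be bounded. Then $\{M_k\}$ is bounded, and
$\sum_j\Delta_j<\infty$ by~\eqref{eq:sum} and~\eqref{eq:key}. Hence
Lemma~\ref{lem:limit} applies. For each solution $u$, the sequence
\[
\norm{x_k-u}^2+\sigma_k\norm{w_k}^2-2\sum_{j=1}^k\big(f^*-f(x_j)\big)
\]
is nonincreasing by~\eqref{eq:energy} and bounded below by~\eqref{eq:key}. We
conclude by Opial's argument~\cite{Op}. If $u$ and $u'$ are accumulation points,
they are solutions, so $\norm{x_k-u}^2-\norm{x_k-u'}^2$ converges. Its limit
equals both $-\norm{u-u'}^2$ and $\norm{u-u'}^2$, so $u=u'$.
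\end{proof}

To show that these bounds are attained, we need a finer estimate of the
individual multipliers on our example.

\begin{lemma}
\label{lem:mult}
On problem~\eqref{eq:chain}, for all $N\ge1$,
\[
\max_{j\le N}\norm{Z_j}\le C\Big(\frac{NR_N}{\sigma_{N-1}}\Big)^{(q-1)\theta}.
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

\begin{theorem}
\label{thm:lower}
Suppose that $\Lambda_k\to\infty$. On problem~\eqref{eq:chain}, from every
starting point and for all large $k$,
\[
\norm{x_k}\ge c\,\Gamma_k\qquad\mbox{and}\qquad
f(\bx_k)-f^*\le-\frac{c\,\Gamma_k^2}k .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:opt}, $x_{j+1}-x_j=e(Z_{j+1})$. Theorem~\ref{thm:upper}
and~\eqref{eq:Gamma} give $R_k=o(k)$. So there is a power of two $N_0$ such that
Lemma~\ref{lem:chain}~(iii) applies for all $N\ge N_0$. Together with
Lemma~\ref{lem:mult}, it gives
\[
t_{2N}-t_N\ge cN\Big(\frac{\sigma_{2N-1}}{2NR_{2N}}\Big)^\theta
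\ge cR_{2N}^{-\theta}\,(\Lambda_{4N}-\Lambda_{2N}),
\]
where the last step uses the monotonicity of $\{\sigma_j\}$. Sum over the powers
of two $N$ with $N_0\le N\le k/2$. The largest of them satisfies $4N>k$, and
$\{t_j\}$ is nondecreasing. Hence, for large $k$,
\[
t_k-t_0\ge cR_k^{-\theta}(\Lambda_k-\Lambda_{2N_0}).
\]
By Theorem~\ref{thm:upper}, $R_k^\theta\le C\Gamma_k^\theta=C\Lambda_k^{1/(2q)}$.
Thus $t_k\ge c\Gamma_k$ for large $k$. Finally, \eqref{eq:sum} with $u=0$ gives
$\norm{x_k}^2\le C-2kf(\bx_k)$, which proves the second inequality.
\end{proof}

\begin{corollary}
\label{cor:iff}
Fix $s\ge1$ and a nonincreasing positive sequence $\{\sigma_k\}$. Let
$\mathcal P_s$ be the class of problems that satisfy Assumption~\ref{ass} and
have singularity degree at most $s$. For Algorithm~\ref{alg:plain}, the
following hold.
\begin{itemize}
\item[(i)] The iterates converge to a solution on every problem in
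$\mathcal P_s$ if and only if
\[
\sum_{k\ge1}\Big(\frac{\sigma_k}k\Big)^{1/(2^{s+1}-1)}<\infty .
\]
The same condition characterizes their boundedness.
\item[(ii)] We have $f(\bx_k)\to f^*$ on every problem in $\mathcal P_s$ if and
only if $k^{2^s-2}\sigma_k\to0$.
\end{itemize}
If a condition fails, then the corresponding conclusion fails
on~\eqref{eq:chain} for every starting point.
\end{corollary}

\begin{proof}
Item (i) is immediate from Theorems~\ref{thm:upper} and~\ref{thm:lower}. These
theorems also show that the conclusion in (ii) is equivalent to
$\Gamma_k^2=o(k)$, that is, to $\Lambda_k=o(k^{q\theta})$. By monotonicity,
\[
\Lambda_k\ge k(\sigma_k/k)^\theta=k^{q\theta}(k^{q-2}\sigma_k)^\theta,
\]
so this forces $k^{q-2}\sigma_k\to0$. Conversely, if $k^{q-2}\sigma_k\to0$, then
the $j$-th term of $\Lambda_k$ is $o(j^{q\theta-1})$, and so
$\Lambda_k=o(k^{q\theta})$.
\end{proof}

For example, let $s=1$. The averaged iterates then approach the optimal value as
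soon as $\sigma_k\to0$, however slowly, whereas every constant penalty parameter
fails on (C$_1$).

\subsection{Keeping the multiplier tests}

We return to Algorithm~\ref{alg:vomf}. In this subsection $H_k=I$,
$\tau\le3/4$, and Step~4 is replaced by any rule that produces a nonincreasing
positive sequence $\{\sigma_k\}$. By Lemma~\ref{lem:step}, every step size equals
one. Put $\ell_k:=\log(3+1/\sigma_k)$. We will use the inequality
\begin{equation}
\label{eq:young}
a\,v^{1/q}-v^2/\sigma\le a^{1+\theta}\sigma^\theta
\qquad(a,v\ge0,\ \sigma>0).
\end{equation}
It holds because the left-hand side is positive only if
$v^{1/q}<(a\sigma)^\theta$.

\begin{lemma}
\label{lem:vomf}
For all $k$, we have $\sigma_k\norm{w_k}^2\le CR_k^2\sigma_k^\theta\ell_k$. If
$\{x_k\}$ is bounded, then also
$\sigma_k\norm{\bw_{k+1}}^2\le C\sigma_k^\theta\ell_k$.
\end{lemma}

\begin{proof}
Write $p_j:=-\nabla_xL(x_{j+1},\bw_{j+1})$ and $v_j:=v(x_{j+1})$, so that
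$A^*\bw_{j+1}=\nabla f(x_{j+1})+p_j$. Apply~\eqref{eq:dual} with the point $u$
that Lemma~\ref{lem:eb}~(iii) provides for $x_{j+1}$. With~\eqref{eq:viol}, this
gives
\[
\sigma_j\big(\norm{\bw_{j+1}}^2-\norm{w_j}^2\big)
\le C(1+\norm{p_j})R_{j+1}^{2-1/q}v_j^{1/q}-v_j^2/\sigma_j .
\]
Note that $(2-1/q)(1+\theta)=2$. On any set of indices where $\{p_j\}$ is
bounded, \eqref{eq:young} therefore yields
\begin{equation}
\label{eq:incr}
\norm{\bw_{j+1}}^2-\norm{w_j}^2
\le CR_{j+1}^2\,\sigma_j^{-1}\min\{\sigma_j^\theta,\,v_j^{1/q}\}.
\end{equation}
If $j$ is the $i$-th iteration of type V, or the $i$-th of type O, then
$\norm{p_j}+v_j\le C2^{-i}$. Iterations of type M put the multiplier into the
bounded set $\mathcal B$, and those of type F do not change it. For each $i$, the
expression $\sigma^{-1}\min\{\sigma^\theta,2^{-i/q}\}$ decreases in $\sigma$.
Summing~\eqref{eq:incr} over the iterations of type V or O thus gives
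\[
\norm{w_k}^2\le C+CR_k^2\,\sigma_k^{-1}\sum_{i\ge1}
\min\{\sigma_k^\theta,2^{-i/q}\}\le CR_k^2\,\sigma_k^{\theta-1}\ell_k .
\]
If $\{x_k\}$ is bounded, then $\norm{p_j}\le\frac32\norm{\xi_j}$ is bounded for
all $j$. The second claim then follows from~\eqref{eq:incr} with $j=k$.
\end{proof}

\begin{theorem}
\label{thm:vomf}
In the setting of this subsection, the following hold.
\begin{itemize}
\item[(a)] If $\sum_k\sigma_k^\theta\ell_k<\infty$, then $\{x_k\}$ converges to
a solution of~\eqref{eq:P}. Moreover, $r(x_k,\bw_k)\to0$ and
$\liminf_kr(x_k,w_k)=0$.
\item[(b)] If $\sum_k\sigma_k^\theta/\ell_k=\infty$ in a run on
problem~\eqref{eq:chain}, then $\{x_k\}$ is unbounded.
\end{itemize}
In particular, the schedule $\sigma_k=\sigma_0(k+1)^{-a}$ with $a\ge0$ gives
convergence on every problem in $\mathcal P_s$ if and only if $a>2^{s+1}-1$.
\end{theorem}

\begin{proof}
\textbf{Case (a)} By Lemma~\ref{lem:eb}~(ii), \eqref{eq:viol}
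and~\eqref{eq:young},
\[
2\big(f^*-f(x_{k+1})\big)-\tfrac12\Delta_k\le CR_{k+1}^2\sigma_k^\theta .
\]
Inserting this and Lemma~\ref{lem:vomf} into~\eqref{eq:energy}, we obtain for
every solution $u$
\begin{equation}
\label{eq:fejer}
\norm{x_{k+1}-u}^2+\sigma_k\norm{\bw_{k+1}}^2+\tfrac12\Delta_k
\le\norm{x_k-u}^2+CR_{k+1}^2\sigma_k^\theta\ell_k .
\end{equation}
Summation from an index $k_0$ gives, for $k\ge k_0$,
\[
R_k^2\le CR_{k_0}^2+CR_k^2\sum_{j\ge k_0}\sigma_j^\theta\ell_j,
\]
with $C$ independent of $k_0$. Taking $k_0$ large shows that $\{x_k\}$ is
bounded. The last term of~\eqref{eq:fejer} is then summable. Hence
$\norm{x_k-u}$ converges for every solution $u$, and Lemma~\ref{lem:limit}
applies. Taking an accumulation point as $u$ proves that $\{x_k\}$ converges.
Finally, $r(x_k,\bw_k)\to0$ forces infinitely many iterations of type V, and in
those $w_{k+1}=\bw_{k+1}$.

\medskip\noindent\textbf{Case (b)} Suppose that $\{x_k\}$ is bounded. We have
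$x_{j+1}-x_j=e(\overline Z_{j+1})$. Lemmas~\ref{lem:chain}~(iii)
and~\ref{lem:vomf} give, for large $N$,
\[
t_{2N}-t_N\ge cN\big(\sigma_{2N}^{\theta-1}\ell_{2N}\big)^{-1/(2q-2)}
\ge cN\sigma_{2N}^\theta/\ell_{2N},
\]
because $(1-\theta)/(2q-2)=\theta$. The left-hand side is summable over the
powers of two, and $\sigma_k^\theta/\ell_k$ is nonincreasing. By Cauchy's
condensation test, $\sum_k\sigma_k^\theta/\ell_k<\infty$, a contradiction.

\medskip
For the power schedule, (a) applies if $a\theta>1$, and (b) applies if
$a\theta\le1$.
\end{proof}

The singularity degree need not be known in order to use this result. One can
keep the original Step~4 and then replace $\sigma_{k+1}$ by
\[
\min\big\{\sigma_{k+1},\ \sigma_0\exp(-\log^2(k+2))\big\}.
\]
The hypothesis of Theorem~\ref{thm:vomf}~(a) then holds for every $s$.

\section{Conclusion}
\label{sec:end}

The boundedness assumption in the theory of the stabilized SQSDP method can fail
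for every run on a solvable linear problem. The cause is a penalty rule that
waits for progress in the residual. On problems of singularity degree at most
$s$, the schedule $\sigma_k=k^{-a}$ has three exact thresholds. When all
multipliers are accepted, it needs $a>2^s-2$ for the averaged values and
$a>2^{s+1}-2$ for the iterates. With the multiplier tests, it needs
$a>2^{s+1}-1$ for the iterates.

Our convergence results require affine constraints, a fixed Hessian
approximation and exact subproblem solutions. We have not addressed the
numerical difficulty of subproblems with very small $\sigma_k$. It remains open
whether the logarithms in Theorem~\ref{thm:vomf} can be removed, and which
condition replaces Corollary~\ref{cor:iff}~(ii) for the values $f(x_k)$
themselves.

\section*{Appendix A}

\noindent\textbf{Proof of Lemma~\ref{lem:eb} (i):}
Put $\delta_i:=\dist(G(x),K_i)$, so that $\delta_0=v(x)$ and
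$\delta_i\le\norm{G(x)}$. The face $K_{i-1}$ can be identified with the positive
semidefinite cone on a subspace of $\R^d$. On this subspace, $U_i$ acts as a
positive semidefinite matrix. Let $Y$ be the projection of $G(x)$ onto
$K_{i-1}$. Then $\norm{Y}\le\norm{G(x)}$.

Split $Y$ into blocks, with $Y_{11}$ acting on the kernel and $Y_{22}$ on the
range of that matrix. Then
\[
\tr\,Y_{22}\le C\inner{U_i}{Y}=C\inner{U_i}{Y-G(x)}\le C\delta_{i-1},\qquad
\norm{Y_{12}}^2\le\tr\,Y_{11}\cdot\tr\,Y_{22}.
\]
Setting all blocks except $Y_{11}$ to zero gives a point of $K_i$. Hence
\[
\delta_i\le C\big(\delta_{i-1}+\sqrt{\norm{G(x)}\delta_{i-1}}\big)
\le C\sqrt{\norm{G(x)}\delta_{i-1}}.
\]
After $s$ steps, $\delta_s\le C\norm{G(x)}^{1-1/q}v(x)^{1/q}\le C\eta(x)$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:eb} (ii):}
The feasible set equals $G^{-1}(K_s)$. The range of $G$ meets the relative
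interior of $K_s$. Therefore the normal cones of the feasible set are the images
under $A^*$ of the corresponding normal cones of
$K_s$~\cite[Theorem~23.9]{Ro70}. At a solution $x^*$, there is thus
$\hat w\in K_s^*$ with $\nabla f(x^*)=A^*\hat w$ and
$\inner{\hat w}{G(x^*)}=0$. Define
\[
h(x):=\inner{\nabla f(x^*)}{x^*-x}=-\inner{\hat w}{G(x)}.
\]
Convexity gives $f^*-f(x)\le h(x)$. Since $\hat w\in K_s^*$, we also have
$h(x)\le\norm{\hat w}\delta_s$, and (i) applies.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:eb} (iii):}
Let $x'$ be the projection of $x$ onto the affine set
$G^{-1}(\mathrm{span}\,K_s)$. This set is given by a consistent linear system, so
$\norm{x'-x}\le C\delta_s$. It follows that $\dist(G(x'),K_s)\le C\delta_s$.
Since $G(x^\circ)$ is in the relative interior of $K_s$, we have
$G(x')+\lambda G(x^\circ)\in K_s$ for $\lambda:=C'\delta_s$ with a suitable
constant $C'$. Thus $u:=(x'+\lambda x^\circ)/(1+\lambda)$ is feasible, and
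\[
(1+\lambda)(u-x)=(x'-x)+\lambda(x^\circ-x).
\]
Lipschitz continuity and monotonicity of $\nabla f$ give, respectively,
\begin{align*}
\inner{\nabla f(x)+p}{x'-x}&\le C(1+\norm{x}+\norm{p})\,\delta_s,\\
\inner{\nabla f(x)+p}{x^\circ-x}&\le\inner{\nabla f(x^\circ)+p}{x^\circ-x}
\le C(1+\norm{p})(1+\norm{x}).
\end{align*}
Combining these with (i) proves the claim.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:mult}:}
Write $x_j=(t_j,z^j)$, $\zeta_j:=\norm{z^j}$, $\rho_j:=1/\sigma_j$ and
$\rho_{-1}:=0$. Put
\[
B_N:=1+\max_{j\le N}\norm{Z_j},\qquad Q_N:=NR_N\rho_{N-1}.
\]
We apply~\eqref{eq:dual} in iteration $j$ with the feasible point
$u=([t_{j+1}]_+,0)$, using $A^*Z_{j+1}=\nabla f+x_{j+1}-x_j$. Multiplying by
$\rho_j$ and summing gives
\[
\tfrac12\big(\norm{Z_N}^2-\norm{Z_0}^2\big)\le T_1+T_2+T_3,
\]
where
\begin{gather*}
T_1:=-S_Nf(\hat x_N),\qquad
T_2:=\sum_{j<N}\rho_j(t_{j+1}-t_j)[-t_{j+1}]_+,\\
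T_3:=\sum_{j<N}\rho_j(\zeta_j\zeta_{j+1}-\zeta_{j+1}^2).
\end{gather*}

By~\eqref{eq:zbound}, \eqref{eq:mean} and $S_N\le N\rho_{N-1}$, we have
$T_1\le CQ_N^{1-1/q}B_N^{1/q}$.

Next, \eqref{eq:viol} gives $[-t_{j+1}]_+\le v(x_{j+1})\le2\sigma_jB_N$ for
$j<N$. The sequence $\{t_j\}$ is nondecreasing, so its increments with
$t_{j+1}<0$ sum to at most $|t_0|$. Hence $T_2\le2|t_0|B_N$.

For $T_3$, note that
$\rho_{j-1}\zeta_j\zeta_{j+1}\le\frac12\rho_{j-1}\zeta_j^2
+\frac12\rho_j\zeta_{j+1}^2$. The sum of the right-hand sides over $j<N$ is at
most $\sum_{j<N}\rho_j\zeta_{j+1}^2$. Therefore
\[
T_3\le\sum_{j<N}(\rho_j-\rho_{j-1})\,\zeta_j\zeta_{j+1}.
\]
Here $\zeta_j\le R_N$, while~\eqref{eq:zbound} and~\eqref{eq:viol} give
$\zeta_{j+1}\le CR_N^{1-1/q}(B_N/\rho_j)^{1/q}$. Moreover,
\[
\sum_{j<N}(\rho_j-\rho_{j-1})\rho_j^{-1/q}
\le\int_0^{\rho_{N-1}}\rho^{-1/q}\,d\rho\le2\rho_{N-1}^{1-1/q}.
\]
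Theorem~\ref{thm:upper} and~\eqref{eq:Gamma} give $R_N\le CN^{1-1/q}$. Thus
\[
T_3\le CR_N\,(R_N\rho_{N-1})^{1-1/q}B_N^{1/q}\le CQ_N^{1-1/q}B_N^{1/q}.
\]

All three bounds are nondecreasing in $N$, so
$B_N^2\le C\big(B_N+Q_N^{1-1/q}B_N^{1/q}\big)$. Since $Q_N\ge1/\sigma_0$, this
implies $B_N\le CQ_N^{(q-1)/(2q-1)}$, as claimed.\qed

\end{document}
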